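# Being Shown Two Examples can Beat Asking Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two on-line learning models: teacher-directed learning, where a teacher chooses the examples, and self-directed learning, where the learner chooses them. Assuming that one-way functions exist, Rivest and Yin built a concept class on which a taught learner makes at most $n$ mistakes while every efficient self-directed learner makes superpolynomially many. We reduce the cost of teaching from $n$ to 2, and we replace one-way functions by a weaker, worst-case assumption: circuits cannot be learned in polynomial time with membership queries under the uniform distribution. On our class, an efficient self-directed learner can be forced to err at rate $1-1/\sqrt2$ for any polynomial number of stages. We also prove three converses. Teaching with one example gives no separation, our assumption is necessary for any constant rate of mistakes, and the constant $1-1/\sqrt2$ is optimal against learners with advice.

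## 1 Introduction

In this paper, we ask how little a teacher has to say in order to outdo every efficient learner that works alone. We use two models of Goldman, Rivest, and Schapire [10], developed further in [9, 11]. In both, a learner predicts the labels of an unknown concept one instance at a time and pays for each wrong prediction. They differ in who orders the instances:

- in teacher-directed learning, a teacher who knows the concept does so, and must succeed with every consistent learner;
- in self-directed learning, the learner does so, using the labels it has seen.

Rivest and Yin [21] showed that the first model can be far cheaper than the second. If one-way functions exist, there is a class over $\{0,1\}^n$ that can be taught with $n$ examples but forces superpolynomially many mistakes on every polynomial-time self-directed learner. Ben-David and Eiron [2] showed, without any assumption, that self-directed learning can cost arbitrarily more than teaching; see [6, 7] for further combinatorial comparisons. Combinatorial gaps are never superpolynomial, however. If $k$ examples suffice to teach each concept over $\{0,1\}^n$, then there are $2^{O(kn)}$ concepts, and the halving algorithm [18] makes $O(kn)$ mistakes. To our knowledge, neither the teaching cost nor the assumption in the superpolynomial separation of [21] has been improved.

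We improve both. We define one class, with polynomial-time evaluation, in which every concept is taught by **two** examples. Unless all circuits can be learned in polynomial time with membership queries under the uniform distribution, every efficient self-directed learner makes superpolynomially many mistakes on this class. More precisely, for every polynomial $T$ and infinitely many $n$, some target forces at least

$$\left(1-\frac1{\sqrt2}\right)T(n)-1$$

expected mistakes in the first $T(n)$ stages. Our assumption follows from the existence of one-way functions and is not known to imply it.

The result is sharp in the following senses.

- A class with efficient evaluation and an efficient one-example teacher can be learned with one mistake and no teacher.
- If our assumption fails, no class with small circuits forces mistakes at a constant, or even inverse-polynomial, rate.
- On every class that can be taught with two examples, an efficient learner with advice attains rate $1-1/\sqrt2+o(1)$.

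The second statement concerns rates of mistakes, which is what both our proof and that of [21] provide. We do not show that the assumption is necessary for a superpolynomial total alone.

We borrow from Rivest and Yin the idea of marking a concept with a forbidden pattern at a position that spells out its key. They analyze their class by showing that it is indistinguishable from a random function, which is impossible with two examples. We compare our class with a constrained random function instead. To weaken the assumption, we combine this comparison with the method of Carmosino, Impagliazzo, Kabanets, and Kolokolova [5] for turning statistical tests into learning algorithms.

We fix the models in §2 and state the assumption in §3. The construction and the main theorem are in §4. In §5, we prove the converses and show that the separation holds for random targets exactly when one-way functions exist. Open problems appear in §6.

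## 2 The learning models

The *instance domain* is $X_n=\{0,1\}^{d(n)}$ for a polynomial $d(n)\ge n$. A *concept* is a function $c:X_n\to\{0,1\}$, and a *concept class* $\mathcal C=\{\mathcal C_n\}$ has a set of concepts for each $n$. Polynomials used as bounds take positive integer values, and logarithms are to base 2. Randomized algorithms may draw uniform integers from any range.

A class is *indexed* if $\mathcal C_n=\{c_s: s\in\{0,1\}^{\ell(n)}\}$ for a polynomial $\ell$, different *keys* $s$ give different concepts, and $c_s(x)$ is computable in time polynomial in $n$. The class of [21] is indexed, and so is ours.

### The self-directed learning model

In each stage, the learner selects an unseen instance, predicts its label, and receives the true label. A *polynomial-time* learner spends time polynomial in $n$ per stage on a random-access machine and keeps its memory between stages. We allow it to be randomized.

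Let $M_S(c,A,T)$ be the expected number of mistakes of learner $A$ on target $c$ in the first $T$ stages, and let

$$M_S(\mathcal C_n,A)=\max_{c\in\mathcal C_n}M_S(c,A,|X_n|).$$

As in [21], we say that $optM_S(\mathcal C_n)$ is *superpolynomial* if, for every polynomial-time $A$ and every polynomial $P$, we have $M_S(\mathcal C_n,A)>P(n)$ for infinitely many $n$.

### The teacher-directed learning model

Here a polynomial-time teacher receives the key of the target and selects the instances. A learner is *consistent* if each prediction, together with the labels seen before it, agrees with some concept in the class. As in the proof of [21, Theorem 3], this is required on the sequences that the teacher presents. We write $optM_T(\mathcal C_n)\le k$ if, for some teacher, a polynomial-time consistent learner exists and every such learner makes at most $k$ mistakes.

A *teaching set* for $c$ is a set of labeled examples that agrees with $c$ and with no other concept in $\mathcal C_n$. A *$k$-example teacher* is a polynomial-time algorithm that maps each key $s$ to a teaching set for $c_s$ of size at most $k$.

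## 3 Some background in complexity theory

Circuits have fan-in two, and their size counts inputs and gates.

We say that *circuits are learnable* if there is a randomized algorithm with the following behavior. It receives $m$, $\sigma$, $\varepsilon$, and oracle access to a function $f:\{0,1\}^m\to\{0,1\}$ that has a circuit of size at most $\sigma$. In time polynomial in $\sigma$ and $1/\varepsilon$, it outputs a circuit $h$ whose error $\Pr_x[h(x)\ne f(x)]$, for uniform $x$, has expectation at most $\varepsilon$. If there is no such algorithm, we say that *circuits are hard to learn*.

This is a worst-case assumption, since nobody has to be able to generate the hard functions. It holds if one-way functions exist, because these yield pseudorandom functions [12, 14]. The same argument applies to auxiliary-input one-way functions, which exist whenever some language outside BPP has a zero-knowledge proof [1, 20]. For example, the assumption holds if Graph Isomorphism is not in BPP. See [8] for a survey of related assumptions.

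We need the following form of the theorem of Carmosino *et al.* For a given $n$, call a string $w$ *simple* if some circuit of size at most $\sqrt n$ computes each bit $w_i$ from the binary representation of $i$.

**Theorem 1** [5] *Let $\Lambda(n)\ge2$ and $R(n)\ge1$ be polynomially bounded integers computable in time polynomial in $n$. Suppose that a randomized polynomial-time algorithm $D$ satisfies*

$$\Pr[D(1^n,u)=1]-\Pr[D(1^n,w)=1]\ge \frac1{R(n)}$$

*for all large $n$ and all simple $w\in\{0,1\}^{\Lambda(n)}$, where $u$ is uniform in $\{0,1\}^{\Lambda(n)}$. Then circuits are learnable.*

Since [5] is phrased in terms of natural properties, we prove this form in the appendix.

## 4 The power of two examples

Throughout this section, $X_n=\{0,1\}^n\times\{0,1\}$. We identify strings with integers. For $x\in\{0,1\}^n$, the instances $(x,0)$ and $(x,1)$ form *row $x$*, and their two labels form its *pattern*. Put

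$$\alpha=\sqrt2-1,\qquad \rho=1-\frac1{\sqrt2}\approx0.293 .$$

These numbers satisfy

$$\rho=\alpha(1-\rho)=\frac{1-2\alpha}{1-\alpha}=\frac{\alpha}{1+\alpha}=\frac{1-\alpha}{2}.\tag{1}$$

Let $\mu$ be the distribution that gives probability $\alpha$ to each of the patterns $01$ and $10$, and probability $1-2\alpha$ to $00$.

We start with a lemma showing that a learner gains only so much from knowing that $11$ never occurs.

**Lemma 2** *If the patterns of the rows are drawn independently from $\mu$, then every self-directed learner, regardless of its running time, makes at least $\rho T$ expected mistakes in its first $T\le|X_n|$ stages.*

**Proof.** Let $Z_t$ be the number of rows in which, after $t$ stages, exactly one label has been seen and that label is 1. Let $I_t$ indicate a mistake in stage $t$. Condition on the history and on the learner's instance and prediction in stage $t$. We claim that

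$$\mathbf E[I_t-\rho(Z_t-Z_{t-1})]\ge\rho .$$

There are three cases.

1. The row is untouched. The label is 1 with probability $\alpha<1/2$, so $\mathbf E[I_t]\ge\alpha$ and $\mathbf E[Z_t-Z_{t-1}]=\alpha$. The claim follows from $\alpha(1-\rho)=\rho$.
2. The other label in the row is known to be 1. Then $Z_t-Z_{t-1}=-1$ and $I_t\geq 0$.
3. The other label is known to be 0. Then $Z_t=Z_{t-1}$. The new label is 0 with probability $(1-2\alpha)/(1-\alpha)=\rho<1/2$, so $\mathbf E[I_t]\ge\rho$.

Summing over $t$ gives $\mathbf E[\sum_{t\le T} I_t]\ge\rho T+\rho\,\mathbf E[Z_T]\ge\rho T$. □

We now define the class $\mathcal U=\{\mathcal U_n\}$, where $\mathcal U_n=\{c_s\}_{s\in\{0,1\}^n}$. Consider pairs $(p,\Gamma)$ in which $p$ is a positive integer and $\Gamma$ is a circuit with two outputs and enough inputs to receive $p-1$ in binary. Fix a standard self-delimiting encoding of such pairs that uses $O(\log p+|\Gamma|\log|\Gamma|)$ bits.

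**Step 1:** If the first $\lfloor n/2\rfloor$ bits of $s$ begin with the encoding of a pair $(p,\Gamma)$, let

$$g_s(x)=\Gamma(x\bmod p).$$

Otherwise, let $g_s(x)=00$ for all $x$.

**Step 2:** Remove the pattern $11$ by setting

$$g'_s(x)=\begin{cases}00&\text{if }g_s(x)=11,\\ g_s(x)&\text{otherwise.}\end{cases}$$

**Step 3:** Let $c_s$ be the concept in which row $x$ has the pattern

$$\begin{cases}11&\text{if }x=s,\\ g'_s(x)&\text{otherwise.}\end{cases}$$

The second half of $s$ affects only the position of the pattern $11$. The construction does not depend on any assumption. The next two theorems together form our main result.

**Theorem 3** *The class $\mathcal U$ is indexed and has a two-example teacher, and $optM_T(\mathcal U_n)\le2$.*

**Proof.** The three steps evaluate $c_s$ in polynomial time. Row $s$ is the only row of $c_s$ with pattern $11$. Hence different keys give different concepts, and the positive examples $(s,0)$ and $(s,1)$ form a teaching set for $c_s$.

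The teacher presents these two instances first, after which no consistent learner can err. One polynomial-time consistent learner predicts 1 on both, reads $s$ from them, and evaluates $c_s$ from then on. □

**Theorem 4** *Suppose that circuits are hard to learn. For every polynomial-time self-directed learner $A$ and every polynomial $T$, there are infinitely many $n$ such that*

$$\max_{c\in\mathcal U_n}M_S(c,A,T(n))\ge\rho\,T(n)-1 .$$

*In particular, $optM_S(\mathcal U_n)$ is superpolynomial.*

To prove the theorem, we turn $A$ into a test $D$ to which Theorem 1 applies. The test has only polynomially many input bits, whereas $A$ may visit any of $2^n$ rows. We bridge this gap by Levin's device of hashing the queries [17], using residues modulo a random prime as in [16].

Fix $A$ and $T=T(n)$, with $n$ large. Let

$$K=4nT^3,\qquad Q=\text{the $K$th prime},\qquad \beta=\lceil\log(16T^2)\rceil,\qquad \Lambda=Q\beta .$$

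Since $Q=O(K\log K)$, these numbers are polynomially bounded and computable in time polynomial in $n$.

Define $\pi:\{0,1\}^\beta\to\{00,01,10\}$ by sending the first $\lfloor\alpha2^\beta\rfloor$ strings to $01$, the next $\lfloor\alpha2^\beta\rfloor$ strings to $10$, and the rest to $00$. On a uniform input, the output of $\pi$ has a distribution $\mu'$ whose total variation distance from $\mu$ is at most $2^{1-\beta}\le1/(8T^2)$.

On input $w\in\{0,1\}^\Lambda$, the test $D$ works as follows.

1. Cut $w$ into blocks $w^{(0)},\dots,w^{(Q-1)}$ of $\beta$ bits each.
2. Choose $p$ uniformly among the first $K$ primes.
3. Run $A$ for $T$ stages, giving row $x$ the pattern $\pi(w^{(x\bmod p)})$.
4. Choose one of the $T$ stages uniformly, and accept if $A$ erred in that stage.

The labels in this run need not agree with any concept in $\mathcal U_n$. If $A$ exceeds its time bound or fails to make a legal move, we let it select the least unseen instance and predict 0. This convention does not affect its runs on concepts in $\mathcal U_n$, and it makes $D$ run in polynomial time.

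The next two lemmas describe $D$ on random strings and on simple strings.

**Lemma 5** *On a uniformly random input, $D$ accepts with probability at least $\rho-1/(4T)$.*

**Proof.** Consider a modified test in which every newly touched row receives an independent pattern from $\mu'$. At most $T$ rows are touched, so replacing $\mu'$ by $\mu$ changes the acceptance probability by at most $1/(8T)$. By Lemma 2, the modified test accepts with probability at least $\rho-1/(8T)$.

In the real test, we may draw each block of the input when it is first used. The two tests can therefore be coupled to agree until two distinct touched rows are congruent modulo $p$.

In the modified test, the touched rows are independent of $p$. The difference of two distinct rows is a nonzero integer of absolute value less than $2^n$, so it has at most $n$ prime divisors. A congruence thus occurs with probability at most

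$$\binom T2\frac nK\le\frac1{8T}.$$

Subtracting this from $\rho-1/(8T)$ proves the lemma. □

**Lemma 6** *For all large $n$ and every simple $w\in\{0,1\}^\Lambda$, the test $D$ accepts $w$ with probability at most*

$$\frac1T\max_{c\in\mathcal U_n}M_S(c,A,T)+\frac1{4T}.$$

**Proof.** Let $\Gamma$ compute the map $j\mapsto\pi(w^{(j)})$ for $0\le j<Q$. We can build $\Gamma$ from $\beta$ copies of the circuit for $w$, together with arithmetic and comparisons on $O(\log n)$-bit numbers. Its size is $O(\sqrt n\log n)$. For every $p\le Q$, the pair $(p,\Gamma)$ therefore has an encoding of length $O(\sqrt n\log^2n)$, which is at most $\lfloor n/2\rfloor$ for large $n$.

Fix the prime $p$ chosen by $D$. Form a key $s$ by padding this encoding to $\lfloor n/2\rfloor$ bits and appending $\lceil n/2\rceil$ uniformly random bits. Since $\pi$ never outputs $11$, the concept $c_s$ agrees with the labels supplied by $D$ on every row other than $s$.

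The run of $A$ inside $D$ is independent of the appended bits. It touches at most $T$ rows, so it touches row $s$ with probability at most $T2^{-n/2}\le1/(4T)$. When it does not, it coincides with the first $T$ stages of the run of $A$ on $c_s$ with the same coins. Hence, given $p$, the test accepts with probability at most

$$\frac1T\,\mathbf E_s[M_S(c_s,A,T)]+\frac1{4T}.$$

Bound the expectation by the maximum and average over $p$. □

**Proof of Theorem 4.** Suppose that, for some $A$ and $T$, the maximum in the theorem is less than $\rho T-1$ for all large $n$. By Lemma 6, the test $D$ accepts each simple string with probability at most $\rho-3/(4T)$. By Lemma 5, it accepts a random string with probability at least $\rho-1/(4T)$. Theorem 1 with $R=2T$ shows that circuits are learnable, contrary to the assumption.

Finally, given a polynomial $P$, take $T=4(P+1)$. Then $\rho T-1>P$, so $optM_S(\mathcal U_n)$ is superpolynomial. □

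### Remarks

The lower bound of [21] rests on the class being indistinguishable from a random function. No class with $2^n$ concepts and a $k$-example teacher has this property when $k=O(\log n)$. Indeed, a distinguisher can compute the teaching set of a fixed key and check whether its oracle agrees with it. A random function passes with probability at least $2^{-k}$, and a random concept with probability $2^{-n}$. This is why we need the constrained distribution of Lemma 2.

Our proof uses only the fact that polynomially many stages take polynomial time. Theorem 4 therefore also holds for learners whose time in stage $t$ is polynomial in both $n$ and $t$.

## 5 Discussions

In this section, we examine in turn the number of examples, the assumption, and the constant $\rho$. We then consider random targets. First, two examples cannot be reduced to one.

**Theorem 7** *Every indexed class with a one-example teacher has a deterministic polynomial-time self-directed learner that makes at most one mistake.*

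**Proof.** The learner goes through the keys in order. For a key $s$, it computes the teacher's example $\langle x_s,b_s\rangle$. If $x_s$ is unseen, it selects $x_s$ and predicts $1-b_s$. A mistake shows that the target is $c_s$, and otherwise the learner moves to the next key.

If $x_s$ has been seen, it was selected for an earlier key $s'$ and had label $1-b_{s'}$. Different concepts cannot share a teaching set, so $b_s=1-b_{s'}$, and again the target is $c_s$. Thus each stage examines at most one new key, and the search ends no later than the target's key.

From then on, the learner selects the least unseen instance and evaluates the target on it. It finds this instance in polynomial time by storing the seen instances in a binary trie with subtree counts. □

Next, the assumption of Theorem 4 is necessary for its conclusion, even if the class is changed and teaching is disregarded.

**Theorem 8** *Suppose that circuits are learnable, and let $\mathcal C$ be a class whose concepts have circuits of size polynomial in $n$. For every polynomial $R$, there are a polynomial-time self-directed learner $A$ and a polynomial $T$ such that $M_S(c,A,T(n))\le T(n)/R(n)$ for all large $n$ and all $c\in\mathcal C_n$.*

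**Proof.** The learner runs the algorithm for circuits with $\varepsilon=1/(4R)$, spending one stage on each distinct query. After at most $J$ stages, for some polynomial $J$, it has a hypothesis $h$. Let $T=2RJ$.

In each later stage, the learner draws a uniform instance and predicts with $h$. If the instance has already been seen, it takes the least unseen one instead. Up to stage $T$, each such stage has error probability at most $\varepsilon+T2^{-n}\le2\varepsilon$. The expected number of mistakes is at most $J+2\varepsilon T=T/R$. □

**Corollary 9** *The following statements are equivalent.*

1. *Circuits are hard to learn.*
2. *The class $\mathcal U$ satisfies the lower bound $\rho T(n)-1$ of Theorem 4.*
3. *There are a class $\mathcal C$ with polynomial-size circuits and a polynomial $R$ such that, for every polynomial-time $A$ and polynomial $T$, we have $\max_{c\in\mathcal C_n}M_S(c,A,T(n))\ge T(n)/R(n)-1$ for infinitely many $n$.*

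**Proof.** Theorem 4 shows that (1) implies (2), and (2) implies (3) with $R=4$. If (1) fails, apply Theorem 8 with $2R$ in place of $R$. Its proof gives $T\ge4R$, so the learner makes at most $T/(2R)<T/R-1$ expected mistakes. Hence (3) fails. □

We turn to the constant. A learner *with advice* also receives a string of polynomial length that depends only on $n$. Suppose that circuits are hard to learn even with advice. Then Theorem 4 holds for learners with advice and for every polynomially bounded sequence $T_n$ in place of $T(n)$. The proof is the same, with $T_n$ and the advice of $A$ given to the test as advice. In that statement, no class with teaching sets of size two can achieve a constant larger than $\rho$.

**Theorem 10** *Let $\mathcal C$ be any class in which every concept has a teaching set of size at most two, and let $T$ be a polynomial. There are a polynomial-time self-directed learner $A$ with advice and numbers $T_n\in\{T(n),T(n)^5\}$ such that, for all large $n$ and all $c\in\mathcal C_n$,*

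$$M_S(c,A,T_n)\le\rho\,T_n+O(T_n^{2/3}).$$

*The implied constant is absolute.*

**Proof.** Write $T=T(n)$. Fix a teaching set with exactly two instances for each concept. Choose a maximal family of these sets in which no two share an instance.

*Case 1: the family has at least $T^3$ members.* Let $T_n=T$, and give $T^3$ of the pairs as advice. Rename the labels on these instances so that each pair's own concept has pattern $11$ on it. The target then has pattern $11$ on at most one pair.

Whenever the learner needs a new pair, it draws one uniformly. In $T$ draws, it repeats a pair or meets the exceptional pair with probability at most $2/T$. It may act arbitrarily in that event, at a cost of at most two expected mistakes. We may therefore assume that every draw gives a fresh pair, with an independent pattern from a fixed distribution on $\{00,01,10\}$. Let $b$ be the probability of $01$.

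The learner first queries the second instance in each of $\lceil T^{2/3}\rceil$ pairs. The fraction $\hat b$ of ones satisfies $\mathbf E|\hat b-b|\le T^{-1/3}$. It then repeats one of two routines.

- If $\hat b\le\alpha$, it predicts 0 on the second instance of a new pair. After a mistake, it also predicts 0 on the first instance, which must be correct. If this routine uses $F$ pairs and makes $M$ mistakes, then $\mathbf E[M]=b\,\mathbf E[F]$ and $F+M\le T+1$. Hence $\mathbf E[M]\le(T+1)\,b/(1+b)$.
- If $\hat b>\alpha$, it predicts 0 on the first instance of a new pair, and then predicts that the second label differs from the first. This costs no mistake on $01$ and one mistake on each other pattern. Hence $\mathbf E[M]\le(T+1)(1-b)/2$.

By Equation 1, the bound for the chosen routine is at most $(T+1)(\rho+|\hat b-b|)$. The expected total is $\rho T+O(T^{2/3})$.

*Case 2: the family has fewer than $T^3$ members.* Let $T_n=T^5$. The set $Y$ of instances in the family has size less than $2T^3$, and by maximality it meets every chosen teaching set. Call the two teaching instances of a concept $y_c$ and $z_c$, where $y_c\in Y$. Group the concepts by the labeled example $\langle y_c,c(y_c)\rangle$.

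The advice contains $Y$ and a list of $2T_n$ members of each group, or the whole group if it is smaller. For each listed concept, it gives the teaching set and the labels of the first $T_n$ instances of $X_n$. There are at most $2|Y|$ groups, so the advice has polynomial length.

The learner queries $Y$ and keeps the groups whose example agrees with the target. For each listed member $c$ of these groups, it checks the label of $z_c$, predicting $1-c(z_c)$ if $z_c$ is unseen. If some label equals $c(z_c)$, then $c$ is the target. The advice then lets the learner reach stage $T_n$ without another mistake.

If this never happens, the target is unlisted, so its own group has $2T_n$ listed members. Their examples $\langle z_c,c(z_c)\rangle$ are distinct and thus involve at least $T_n$ instances, all of which have been queried. In either event, the first $T_n$ stages contain at most $|Y|+1=O(T_n^{2/3})$ mistakes. □

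Finally, the hard target in Theorem 4 may depend on the learner. Rivest and Yin asked whether cryptography can be built from classes that are easy to teach but hard to learn alone. For random targets, the separation is equivalent to one-way functions, and hence to private-key cryptography. The converse direction below is the standard argument from average-case hardness of learning [3, 15].

**Theorem 11** *One-way functions exist if and only if some indexed class with a two-example teacher has the following property. For every polynomial-time self-directed learner $A$, every polynomial $T$, and all large $n$, a uniformly random key $s$ satisfies*

$$\mathbf E_s[M_S(c_s,A,T(n))]\ge\rho\,T(n)-1.$$

**Proof.** If one-way functions exist, there are pseudorandom functions $f_k:\{0,1\}^n\to\{0,1\}^n$ with keys of $\lfloor n/2\rfloor$ bits [12, 14]. Replace Step 1 by $g_s(x)=\pi(f_k(x))$, where $k$ is the first half of $s$ and $\pi$ is defined with $\beta=n$. The proof of Theorem 3 is unchanged.

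Given an oracle $f$, run $A$ for $T$ stages with patterns $\pi(f(x))$, and accept if it errs in a uniformly chosen stage. For a random function $f$, Lemma 2 gives acceptance probability at least $\rho-T2^{1-n}$. Replacing $f$ by $f_k$ changes this probability by a negligible amount. As in Lemma 6, inserting the pattern $11$ in row $s$ changes it by at most $T2^{-n/2}$. For large $n$, the total loss is less than $1/T$, which proves the property.

Conversely, suppose that a class with key length $\ell$ has the property. Let $J=100(\ell+n)$ and

$$G(s,x_1,\dots,x_J)=(x_1,c_s(x_1),\dots,x_J,c_s(x_J)).$$

For uniform $x_1,\dots,x_J$, the probability that some concept with error above $1/100$ agrees with all $J$ labels is at most $2^\ell e^{-J/100}\le e^{-n}$.

Suppose that an efficient algorithm inverts $G$ with probability at least $99/100$ for infinitely many $n$. For those $n$, a learner can query $J$ random instances and invert to obtain a hypothesis with expected error at most $0.02+e^{-n}$. Continuing as in Theorem 8 with $T=100J$, it makes at most $(0.03+o(1))T<\rho T-1$ expected mistakes, a contradiction.

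Thus every efficient inverter fails with probability at least $1/100$ for all large $n$. So $G$ is weakly one-way, and Yao's amplification theorem [22] gives a one-way function. □

## 6 Open problems

Corollary 9 identifies the exact assumption behind a constant rate of mistakes. A class might still force a superpolynomial total by making the mistakes rarer and rarer. Can such a separation be based on a weaker assumption, such as the hardness of distribution-free learning from random examples?

We have found the optimal rate against learners with advice when teaching sets have size two. We do not know the optimal rate for any fixed size $k\ge3$.

## Appendix: Proof of Theorem 1

The proof follows the plan of [5]. We apply the Nisan–Wigderson generator [19] to an XOR of copies of the target and use $D$ to predict this XOR weakly. We then recover the target by an algorithmic form of Levin's proof of the XOR lemma [13, 17]; see also [4].

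Let $f:\{0,1\}^m\to\{0,1\}$ have a circuit of size at most $\sigma$, and assume that $\varepsilon<1/2$. For a large integer constant $\kappa$, set

$$z=2\sigma\lceil1/\varepsilon\rceil,\qquad n=z^\kappa,\qquad \Lambda=\Lambda(n),\qquad \gamma=\frac1{R(n)\Lambda},\qquad \eta=\frac\varepsilon8 .$$

Let $t$ be the least integer with $\gamma(1+\eta)^t>1$, so that $t=O(\varepsilon^{-1}\log n)$. Define a function of $r=mt$ bits by

$$F(x_1,\dots,x_t)=f(x_1)\oplus\cdots\oplus f(x_t).$$

The *correlation* of two Boolean functions is the probability that they agree minus the probability that they disagree, on a uniform input.

**The generator.** Choose a prime $q$ with $r\le q\le2r$, and let $e=\lceil\log\Lambda\rceil$. For $0\le i<\Lambda$, let $P_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $e$ binary digits of $i$. Put

$$S_i=\{(j,P_i(j)):0\le j<r\}.$$

These polynomials are distinct and have degree less than $e$, so $|S_i\cap S_{i'}|\le e-1$ for $i\ne i'$. For an $r\times q$ array $y$ of bits, define $w(y)\in\{0,1\}^\Lambda$ by $w_i(y)=F(y|_{S_i})$, with the bits of $y|_{S_i}$ listed in order of $j$.

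For fixed $y$, a circuit can compute $w_i(y)$ from $i$ by evaluating $P_i$ at $r$ points, looking up $r$ bits of $y$, and evaluating $F$. Its size is at most $t\sigma+(2re)^{O(1)}\le(\kappa z)^C$, for a constant $C$ independent of $\kappa$. Choose $\kappa$ so that $(\kappa z)^C\le z^{\kappa/2}$ for all $z\ge2$, and so that the hypothesis on $D$ holds for all $n\ge2^\kappa$. Then every $w(y)$ is simple.

**A weak predictor.** For $0\le i\le\Lambda$, let $a_i$ be the probability that $D$ accepts

$$w_0(y)\cdots w_{i-1}(y)\,b_i\cdots b_{\Lambda-1},$$

where $y$ and the bits $b_j$ are uniform. By hypothesis, $a_0-a_\Lambda\ge1/R(n)$.

For $i<\Lambda$, guess that $w_i(y)$ equals $b_i$ if $D$ rejects this string, and $1-b_i$ otherwise. The acceptance probability is $a_{i+1}$ given $b_i=w_i(y)$, and hence $2a_i-a_{i+1}$ given $b_i\ne w_i(y)$. The guess is therefore correct with probability $\frac12+a_i-a_{i+1}$. For a uniform $i$, this is at least $\frac12+\gamma$.

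Choose at random, and then fix, the index $i$, the bits of $y$ outside $S_i$, the bits $b_j$, and the coins of $D$. Each $w_{i'}(y)$ with $i'<i$ now depends on at most $e-1$ bits of $y|_{S_i}$. We can tabulate all of them with at most $t\Lambda2^{e-1}\le t\Lambda^2$ queries to $f$.

The guess thus becomes a circuit $H$ of size polynomial in $n$, with input $y|_{S_i}$. Its expected correlation with $F$ is at least $2\gamma$. Since correlations are at most 1, its correlation is at least $\gamma$ with probability at least $\gamma$.

**An accurate predictor.** From here on, write the values of $f$, $F$, and $H$ as $\pm1$, so that XOR becomes multiplication. Suppose that $H$ has correlation at least $\gamma$ with $F$. Put $H_t=H$ and $\gamma_j=\gamma(1+\eta)^{t-j}$.

We proceed in rounds $j=t,t-1,\dots,1$. At the start of round $j$, we have a circuit $H_j$ whose correlation with $f(x_1)\cdots f(x_j)$ is at least $\gamma_j$. Define

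$$B(x)=\mathbf E_{x_2,\dots,x_j}\big[H_j(x,x_2,\dots,x_j)f(x_2)\cdots f(x_j)\big].$$

Then $\mathbf E_x[B(x)f(x)]\ge\gamma_j$.

Draw $N=O((m+\log t)/(\eta\gamma)^2)$ tuples $(x_2,\dots,x_j)$, query $f$ on their entries, and let $\hat B(x)$ be the corresponding empirical average. By Hoeffding's inequality and a union bound over $x$, except with probability $1/(4t)$ we have

$$|\hat B(x)-B(x)|\le\eta\gamma\quad\text{for all }x\in\{0,1\}^m.$$

Call $x$ *heavy* if $|\hat B(x)|\ge(1+2\eta)\gamma_j$. Test $N$ uniform inputs for heaviness. If more than an $\eta\gamma$ fraction of all inputs are heavy, we find one except with probability $1/(4t)$. With probability at least $1/2$, neither kind of failure occurs in any round, and we assume this from now on.

If we find a heavy $x$, then $|B(x)|\ge(1+\eta)\gamma_j=\gamma_{j-1}$, and $B(x)$ has the same sign as $\hat B(x)$. We continue to the next round with

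$$H_{j-1}=\operatorname{sign}(\hat B(x))\,H_j(x,\cdot).$$

This cannot happen in round 1, because $\gamma_0>1$.

So in some round no heavy input is found. We then stop and output $h=\operatorname{sign}\hat B$, breaking ties arbitrarily. We have $\mathbf E[\hat Bf]\ge\gamma_j-\eta\gamma$. Since $|\hat B|\le1$, the heavy inputs contribute at most $\eta\gamma$ to this expectation. On each other input, $\hat B(x)f(x)$ is at most $(1+2\eta)\gamma_j$ if $h(x)=f(x)$, and at most 0 otherwise. Therefore

$$\Pr_x[h(x)=f(x)]\ge\frac{\gamma_j-2\eta\gamma}{(1+2\eta)\gamma_j}\ge\frac{1-2\eta}{1+2\eta}\ge1-\frac\varepsilon2 .$$

**Repetition.** One trial of the whole procedure takes time polynomial in $n$. With probability at least $\gamma/2$, it returns a circuit with error at most $\varepsilon/2$. Run $O(\gamma^{-1}\log(1/\varepsilon))$ independent trials, so that one succeeds except with probability $\varepsilon/8$.

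Using fresh random queries, estimate the errors of all returned circuits to within $\varepsilon/8$, again with failure probability at most $\varepsilon/8$. Output the circuit with the smallest estimate. Its error is at most $3\varepsilon/4$ except with probability $\varepsilon/4$, so its expected error is at most $\varepsilon$. The total time is polynomial in $n$, and hence in $\sigma$ and $1/\varepsilon$. □
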